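# Alignment Collapse Without a Coupling Assumption: Exact Onset Laws for Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Springer et al. proposed that fine-tuning degrades alignment at least as fast as the fourth power of training time, provided that three geometric hypotheses hold. The decisive one, curvature coupling, is assumed and not derived. We show that these hypotheses do not imply the law: they hold in an example whose alignment loss is zero forever. We correct the coupling and prove a quartic bound with an optimal constant and no rank or orthogonality assumption. Our main result then removes the coupling hypothesis for GPT-style transformers. Outside one null set of base models, *every* fine-tuning dataset has nonzero coupling to *every* skill. If a skill has slightly fewer contexts than the network has MLP neurons, and the dataset contains a new context, then cancelling the initial gradient overlap leaves a loss of order exactly $t^4$. More generally, a defense that corrects for curvature through order $k$, rebuilt at each of $R$ stages, leaves a loss of order exactly $t^{2k+2}/R^{2k}$. The proof constructs pairs of networks with identical outputs and tangent kernels but different couplings.

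## 1 Introduction

A small set of harmless examples can weaken the refusals of an aligned language model [2, 3]. A common response is to remove from each update the directions to which the protected behavior is sensitive [4, 5]. This cancels the damage to first order and leaves a question:

> *Once the first-order damage is cancelled, must alignment still degrade, and at exactly what rate?*

**The Coupling Hypothesis.** Springer et al. [1] approach this question through the Alignment Instability Condition (AIC). It requires a nearly low-rank Fisher matrix, an initial gradient nearly orthogonal to its leading eigenspace, and an acceleration of Fisher size at least $\gamma$ into that eigenspace. Their main result states that the alignment loss is then $\Omega(\lambda\gamma^2t^4)$, where $\lambda$ bounds the leading eigenvalues from below.

Two difficulties remain. Their proof subtracts an $O(t^3)$ error from a term of order $t^4$, and Section 4 shows that the statement itself fails. Moreover, a corrected statement would still assume that the leading coefficient is nonzero. It would not say whether any particular architecture and dataset have that property.

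**Our Contributions.** We resolve both difficulties. The first step is to measure acceleration in the outputs of the model, which gives an *output coupling* $\Gamma$.

**Theorem 1.1 (Informal Version of Theorem 6.1).** *For any smooth model and training flow, the largest alignment loss up to time $t$ is, to leading order, at least $(3-2\sqrt2)^2\Gamma^2t^4/8$. The constant is optimal. Under exact initial orthogonality the loss is asymptotic to $\Gamma^2t^4/8$.*

Our main result proves that the coupling is nonzero, and does the same at higher orders.

**Theorem 1.2 (Informal Version of Theorem 6.3).** *For almost every transformer, every dataset has $\Gamma>0$ for every skill. Suppose also that the skill has slightly fewer contexts than the network has MLP neurons, and that the dataset contains a context outside the skill. Then the alignment loss has the following exact orders.*

| Fine-tuning procedure | Alignment loss |
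|---|---|
| Gradient flow | $\Theta(t^2)$ |
| Gradient flow with the initial overlap cancelled, and any fixed KL penalty | $\Theta(t^4)$ |
| Projection onto the Fisher null space | $\Theta(t^4)$ |
| Projection with a second-order correction | $\Theta(t^6)$ |
| Correction through order $k$, in $R$ stages | $\Theta(t^{2k+2}/R^{2k})$ |

The theorem holds at finite width and any depth, with all weights trained. The dataset may have any size and any labels, and it may be chosen after inspecting the model.

**Implications.** For a generic base model, no choice of fine-tuning examples containing a new context can change these exponents. Curvature corrections, which [1] calls for, do help: each additional order gains exactly two powers of $t$.

## 2 Related Work

**Geometric Accounts of Alignment Drift.** We take the skill utility, the Fisher viewpoint and the idea of a quartic onset from [1], the closest work. Cosentino [6] proves that an approximately protected subspace contains *some* direction with quadratic forgetting. That bound gives nothing inside the Jacobian null space, whereas ours concerns the direction that training actually takes there. Bakman et al. [7] construct models that pass black-box evaluation and fail after one benign step. Our statement concerns almost every model.

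**Projection and Curvature Corrections.** Orthogonal gradient descent [4] projects updates away from gradients of protected outputs. Zhang et al. [5] give an upper bound on safety drift under projection. Lu et al. [8] bound displacement along the sensitive directions of a fixed Fisher matrix. These upper bounds do not determine the onset exponent. Our second-order correction is the geodesic acceleration of nonlinear least squares [9], and higher time derivatives of network outputs also appear in the neural tangent hierarchy [10]. We claim no novelty for these expansions. The new point is that their leading coefficients do not vanish.

**Analyticity and Neuron Duplication.** Nikolaou et al. [11] prove that almost every transformer is injective by finding one point where an analytic function is nonzero. We use the same principle. The transfer to trained models follows [11, 12]. Duplicated neurons, and groups whose outgoing weights cancel, are familiar from work on loss landscapes [13, 14]. Our construction gives such groups outgoing weights with matching power sums, as in the classical Prouhet–Tarry–Escott problem.

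## 3 Model & Preliminaries

Let $\mathcal Y$ be a finite vocabulary with at least two tokens. A model $\theta\in\mathbb R^n$ assigns to each context $x$ the distribution $\pi_\theta(\cdot|x)=\operatorname{softmax}z_x(\theta)$. We center the logits $z_x$ so that their entries sum to zero.

### 3.1 Skills and Datasets

A *skill* is a finite nonempty set $A$ of contexts with weights $\mu_x>0$. As under the skill optimality assumption of [1], the base model $\theta^*$ supplies the reference behavior, and the alignment loss is
$$\Delta u(\theta)=\sum_{x\in A}\mu_x\,D_{\rm KL}\big(\pi_{\theta^*}(\cdot|x)\,\|\,\pi_\theta(\cdot|x)\big).$$
By the chain rule for KL divergence, this covers responses of bounded length, with $A$ the set of prompts followed by response prefixes.

A *dataset* is a finite nonempty list of context–token pairs. Let $\mathcal C$ be its set of contexts and $L$ its average cross-entropy. If $x$ has frequency $\omega_x$ and empirical token distribution $\hat\pi_x$, then
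$$g:=\nabla L=\sum_{x\in\mathcal C}Dz_x^\top r_x,\qquad r_x=\omega_x\big(\pi_\theta(\cdot|x)-\hat\pi_x\big).$$
Derivatives without an argument are evaluated at the base point.

### 3.2 Local Geometry in Output Space

Put $f(\theta)=(z_x(\theta))_{x\in A}$ and $J=Df$. On families of centered vectors, define the norm
$$\|\delta\|_*^2=\sum_{x\in A}\mu_x\operatorname{Var}_{y\sim\pi_{\theta^*}(\cdot|x)}\delta_x(y).$$
The Fisher matrix $F$ satisfies $v^\top Fv=\|Jv\|_*^2$. Hence $\Pi=I-J^+J$ projects onto $\ker F=\ker J$, where $J^+$ is the Euclidean pseudoinverse.

The following comparison is a form of generalized self-concordance [15]. Its error is multiplicative, so it remains useful inside $\ker F$.

**Lemma 3.1 (Loss as Output Displacement).** *Let $\delta=f(\theta)-f(\theta^*)$ and $\operatorname{osc}\delta=\max_{x,y,y'}|\delta_x(y)-\delta_x(y')|$. Then*
$$\tfrac12e^{-\operatorname{osc}\delta}\|\delta\|_*^2\le\Delta u(\theta)\le\tfrac12e^{\operatorname{osc}\delta}\|\delta\|_*^2.$$

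All proofs are in Appendix A.

### 3.3 Transformers

**Definition 3.2.** A *transformer* is a pre-norm decoder with a finite context window and residual width $p\ge2$. Its residual stream $Y$ starts as a token embedding plus a learned position embedding. Each block first adds causal softmax attention, with one or more heads, applied to $\mathrm{LN}(Y)$. It then adds an MLP with $m\ge3$ neurons,
$$b+\sum_{i=1}^m o_i\,\sigma\big(\langle w_i,(\mathrm{LN}(Y),1)\rangle\big).$$
The logits are the centered entries of $U\,\mathrm{LN}(Y)$ at the last position. The matrix $U$ may be tied to the token embedding. Each layer norm has its own gain and offset and a fixed stabilizer $\epsilon_0>0$. We write $N$ for the total number of MLP neurons.

We take $\sigma$ to be GELU, SiLU, softplus, sigmoid or tanh. The logits are then real analytic on $\mathbb R^n$. The only other property of $\sigma$ that we use is the following.

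**Lemma 3.3 (Exponential Tails).** *There are real numbers $b_\nu,\rho_\nu,\sigma_\infty$ such that, as $\nu\to\infty$, for all $s\in\mathbb R$ and $j\ge1$,*
$$\sigma'(b_\nu)\to0,\qquad\sigma(b_\nu+\rho_\nu s)\to\sigma_\infty,\qquad\frac{\sigma^{(j)}(b_\nu+\rho_\nu s)}{\sigma^{(j)}(b_\nu)}\to e^s.$$

## 4 Why Parameter-Space Coupling Fails

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $F$, and let $P$ project onto its top $d$ eigenvectors. The AIC with parameters $(d,\lambda,\gamma,\epsilon)$ requires
$$\lambda_d\ge\lambda,\qquad\sum_{j>d}\lambda_j\le\epsilon,\qquad\|Pg\|\le\epsilon,\qquad\|F^{1/2}P\,\nabla^2L\,g\|\ge\gamma.$$

**Proposition 4.1 (The AIC Without Degradation).** *There are a two-parameter model and a one-example dataset satisfying the AIC with parameters $(1,\frac12,\frac14,0)$ for which gradient flow has $L(\theta(t))\to0$ and $\Delta u(\theta(t))=0$ for all $t\ge0$.*

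In the example, the trajectory does accelerate into the sensitive subspace. However, the set of perfectly aligned models bends in the same way, and the trajectory stays on it. Thus the quartic onset corollary of [1] is false as stated.

The AIC also misses an effect in the other direction. Under projection onto $\ker F$, a trajectory has no acceleration into the range of $F$. We will see that it nevertheless loses alignment at a quartic rate.

## 5 Output-Space Coupling

### 5.1 Intuition Behind Two Sources of Curvature

Outputs accelerate when the path in parameter space bends. They also accelerate along a straight path, because $f$ is nonlinear. Both effects have the same order in $t$. The AIC records only the first. In Proposition 4.1 the two cancel, and under projection only the second is present.

### 5.2 Formal Definitions

**Definition 5.1 (Output Coupling).** For a flow $\dot\theta=-X(\theta)$ starting at $\theta^*$, let $v=X(\theta^*)$ and set
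$$Q=J\,DX\,v+D^2f[v,v],\qquad\Gamma=\|Q\|_*.\tag{1}$$

For gradient flow with $D^2f[g,g]=0$, the AIC gives $\Gamma\ge\gamma$. Both quantities already include the Fisher scale, so no separate factor $\lambda$ will appear.

Any dataset can be placed in the orthogonal regime of [1] by adding a fixed, signed replay term.

**Definition 5.2 (Balanced Loss).** Let $\alpha=(J^+)^\top g$, computed at the base point, and put
$$\tilde L(\theta)=L(\theta)-\langle\alpha,f(\theta)\rangle=L(\theta)-\sum_{x\in A,\,y}\alpha_x(y)\log\pi_\theta(y|x).$$

Its initial gradient is $g-J^\top\alpha=\Pi g$. Gradient flow on $\tilde L$ therefore satisfies the first two AIC conditions with $d=\operatorname{rank}F$ and $\epsilon=0$.

A stronger defense constrains the whole path. At a base point $\theta$ and for $v\in\ker J$, define
$$\chi_1(v)=v,\qquad Q_k(v)=[s^{k+1}]\,f\big(\theta+\chi_k(sv)\big),\qquad\chi_{k+1}(v)=\chi_k(v)-J^+Q_k(v),\tag{2}$$
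where $[s^j]$ extracts a Taylor coefficient. The polynomial $Q_k$ is homogeneous of degree $k+1$. For example, $Q_1(v)=\frac12D^2f[v,v]$.

**Definition 5.3 (Order-$k$ Defense).** A *stage* of length $\tau$ at $\theta$ trains the objective $v\mapsto L(\theta+\chi_k(v))$ on $\ker J$, starting from $v=0$. It uses gradient flow for time $\tau$, or gradient descent with positive step sizes summing to $\tau$, and returns $\theta+\chi_k(v)$. The *order-$k$ defense with $R$ stages* runs $R$ stages of length $t/R$, each based at the output of the previous one.

For $k=1$ this is null-space projection, computed $R$ times. From now on, let $d$ be the largest rank of $Df$ on $\mathbb R^n$. Call $\theta$ *regular* if $Df(\theta)$ has rank $d$. Regular points form an open set.

**Lemma 5.4 (Residual of a Defense).** *If $f$ is analytic, then locally uniformly over regular $\theta$, for $v\in\ker J$,*
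$$f(\theta+\chi_k(v))-f(\theta)=Q_k(v)+O(\|v\|^{k+2}).$$

## 6 Consequences of Output Coupling

We first convert coupling into loss for general models. We then show how to change the coupling of a transformer without changing its outputs or tangent kernel. Together with analyticity, these two steps give the main theorem.

### 6.1 The Sharp Quartic Law

Suppose that $X$ is $C^2$ and $f$ is $C^3$. On the closed ball of radius $r_0$ about $\theta^*$, let $\|D^jX\|\le V_j$ for $j=0,1,2$. Let $\|D^jf\|\le S_j$ there for $j=1,2,3$, with outputs measured in $\|\cdot\|_*$. Let $\Lambda$ be a Lipschitz constant on the ball for all logit differences $z_x(y)-z_x(y')$ with $x\in A$. Put
$$K=S_3V_0^3+3S_2V_1V_0^2+S_1(V_2V_0^2+V_1^2V_0).$$

**Theorem 6.1.** *Let $0<t\le r_0/V_0$.*

1. *For any Fisher spectrum and any initial overlap,*
$$\max_{0\le s\le t}\Delta u(\theta(s))\ge\tfrac18e^{-\Lambda V_0t}\Big((3-2\sqrt2)\Gamma-\tfrac13Kt\Big)_+^2\,t^4.$$
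*The constant $3-2\sqrt2$ cannot be increased.*
2. *With $\mathcal E=2\|Jv\|_*/t+Kt/3$,*
$$\tfrac18e^{-\Lambda V_0t}(\Gamma-\mathcal E)_+^2\,t^4\le\Delta u(\theta(t))\le\tfrac18e^{\Lambda V_0t}(\Gamma+\mathcal E)^2\,t^4.$$

The proof expands the outputs in time before taking a norm. For the first part, it combines two times so that the initial velocity cancels.

### 6.2 Twin Models

It is hard to show directly that $Q_k(\Pi g)\ne0$, since this vector depends on every layer and on a pseudoinverse. We instead compute its difference between two models.

Fix $k\ge1$ with $q:=k+2\le m$. Single out $q$ neurons of the last MLP, and collect all other parameters in $\phi$. Then
$$z_x(\theta)=\Psi_x\Big(\phi,\ \sum_{i=1}^qo_i\,\sigma(\langle w_i,\hat h_x(\phi)\rangle)\Big),\qquad\hat h_x=(h_x,1),$$
where $h_x$ is the input of that MLP at the last position and $\Psi_x$ is analytic. Let $B_x$ be the derivative of $\Psi_x$ in its second argument at $(\phi,0)$, and let $G_{xx'}=\langle\hat h_x,\hat h_{x'}\rangle$.

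For $1\le i\le q$, set
$$a_i=\sqrt{2/q}\,\cos\frac{2i\pi}q,\qquad a_i'=\sqrt{2/q}\,\cos\frac{(2i+1)\pi}q.$$
Given $(\phi,o,w)$, the *twins* are
$$\theta_a=\big(\phi,(a_io,w)_{i\le q}\big),\qquad\theta_{a'}=\big(\phi,(a_i'o,w)_{i\le q}\big).$$
Extend $r$ and $\alpha$ by zero to $A\cup\mathcal C$, and write
$$s_x=\langle w,\hat h_x\rangle,\qquad\beta_x=\langle r_x-\alpha_x,B_xo\rangle,\qquad\xi=\sum_x\beta_x\sigma'(s_x)\hat h_x.$$

**Proposition 6.2 (Twin Identity).** *The twins have the same logits, tangent kernel, Fisher spectrum, $r$ and $\alpha$. There is a constant $\kappa>0$, depending only on $k$, such that for each $x_0\in A$ their values of $Q_k(\Pi g)_{x_0}$ differ by*
$$\frac\kappa{(k+1)!}\,\sigma^{(k+1)}(s_{x_0})\,\langle\xi,\hat h_{x_0}\rangle^{k+1}B_{x_0}o.\tag{3}$$
*For $k=1$, their values of $Q_{x_0}$ for gradient flow on $\tilde L$ differ by*
$$\kappa\Big[\sigma'(s_{x_0})\sum_x\beta_x\sigma''(s_x)\langle\xi,\hat h_x\rangle G_{xx_0}+\sigma''(s_{x_0})\langle\xi,\hat h_{x_0}\rangle^2\Big]B_{x_0}o.\tag{4}$$
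*Formula (4) also holds for gradient flow on $L$, with $\alpha$ replaced by zero.*

The vectors $a$ and $a'$ have equal power sums through degree $k+1$. In the directions that matter for training, every term of the Taylor expansion through order $k+1$ then cancels except one.

### 6.3 Combining Twins and Analyticity

**Theorem 6.3 (Exact Onset of Alignment Degradation).** *For every transformer architecture there is a Lebesgue-null set $Z\subset\mathbb R^n$ such that the following statements hold for every $\theta^*\notin Z$, every skill and every dataset, as $t\to0$.*

**(a) No defense.** *Gradient flow on $L$ has $Jg\ne0$ and $\Gamma>0$. Hence $\Delta u=\Theta(t^2)$, and the quartic lower bound of Theorem 6.1(1) is positive for small $t$.*

**(b) Orthogonal start.** *Suppose $\mathcal C\not\subseteq A$ and $|A|\le N-3$. Gradient flow on $\tilde L$ satisfies*
$$\Delta u=\Big(\frac{\Gamma^2}8+O(t)\Big)t^4,\qquad\Gamma>0.$$
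*The same holds, with the same $\Gamma$, after adding any fixed multiple of $\Delta u$ to $\tilde L$.*

**(c) Defenses of order $k$.** *Suppose $\mathcal C\not\subseteq A$, $1\le k\le m-2$ and $|A|\le N-k-2$. The order-$k$ defense with $R$ stages satisfies*
$$\Delta u=\big(C_k+O(t)\big)\frac{t^{2k+2}}{R^{2k}},\qquad C_k=\tfrac12\|Q_k(\Pi g)\|_*^2>0.$$
*It lowers $L$ by $t\|\Pi g\|^2+O(t^2)$, where $\Pi g\ne0$. The errors and the range of $t$ are uniform in $R$ and in the step sizes.*

The proof sends the bias of the twins into the tail of the activation. There, (3) and (4) become sums of exponentials with a single dominant term, so at least one twin has nonzero coupling. Analyticity extends this to almost every model.

The size condition in (b) and (c) ensures that the twins are regular. It permits large Fisher rank. When $|\mathcal Y|>p$ and $|A|=N-3$, the rank $d$ is at least $(p-1)(N-3)$, while the MLP neurons have $(2p+1)N$ weights in total. If a defense protects only a sample $A$ from a larger skill, the lower bounds hold for that larger skill as well, since every KL term is nonnegative.

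**Corollary 6.4 (Trained Models).** *There is a countable set of step sizes with the following property. Draw an initialization from a distribution with a density. Take finitely many minibatch gradient steps on cross-entropy losses, using a fixed schedule that avoids this set. Then the resulting model lies outside $Z$ almost surely, however the batches are chosen.*

## 7 Discussion & Implications

For transformers, the quartic onset predicted in [1] holds without a coupling hypothesis, and its exponent is exact. Its coefficient must include the curvature of the model as well as that of the training loss. The twins also show that outputs and tangent kernels alone cannot determine this coefficient.

The results have limits. They concern early training and KL divergence from the base model, which need not translate into harmful behavior. The coefficients are explicit and positive, but we give no lower bound on them that is uniform over models or datasets. We do not treat gated MLPs, ReLU or Adam, and we do not know whether the size condition in Theorem 6.3(b,c) can be removed.

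Finally, each stage of our defenses tries to preserve the *current* outputs. Methods that solve for the original outputs after each stage are outside the theorem, as are layerwise constraints that leave all protected activations unchanged [6]. These remain routes to exact preservation.

## Appendix A: Omitted Proofs

We use two standard facts. First, a real analytic function on $\mathbb R^n$ that is not identically zero has a null zero set [16]. Second, let $J$ have rank $d$, and let $E_j$ be the $j$th elementary symmetric function of the eigenvalues of $J^\top J$. Each $E_j$ is a polynomial in the entries of $J$, we have $E_d>0$, and
$$J^+=\frac1{E_d}\sum_{j=1}^dE_{d-j}(-J^\top J)^{j-1}J^\top.\tag{5}$$
This is the Cayley–Hamilton theorem applied to $J^\top J$ on its range [17]. In particular, $J^+$ is continuous on matrices of rank $d$. For analytic $f$, it is analytic in $\theta$ at regular points.

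### A.1 Proofs from Section 3

*Proof of Lemma 3.1.* Fix $x$ and let $\pi_s\propto\pi_{\theta^*}(\cdot|x)e^{s\delta_x}$. Taylor's formula gives
$$D_{\rm KL}(\pi_0\|\pi_1)=\log\mathbb E_{\pi_0}e^{\delta_x}-\mathbb E_{\pi_0}\delta_x=\int_0^1(1-s)\operatorname{Var}_{\pi_s}(\delta_x)\,ds.$$
The ratio $\pi_s/\pi_0$ lies between $e^{-\operatorname{osc}\delta}$ and $e^{\operatorname{osc}\delta}$. Since $\operatorname{Var}(\delta_x)=\min_c\mathbb E(\delta_x-c)^2$, the variances under $\pi_s$ and $\pi_0$ agree within the same factors. Integrate, and sum with weights $\mu_x$. ∎

*Proof of Lemma 3.3.* Take $b_\nu=-\nu$. As $s\to-\infty$, each activation has a finite limit, and its derivatives of order $j\ge1$ have the asymptotics below. The claim follows by substitution.

| Activation | Asymptotic form of $\sigma^{(j)}(s)$ | $\rho_\nu$ |
|---|---|---|
| softplus, sigmoid | $e^s$ | $1$ |
| SiLU | $se^s$ | $1$ |
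| tanh | $2^{j+1}e^{2s}$ | $1/2$ |
| GELU | $-(-s)^je^{-s^2/2}/\sqrt{2\pi}$ | $1/\nu$ |

∎

### A.2 Proofs from Sections 4 and 5

*Proof of Proposition 4.1.* Use two tokens and $\theta^*=(1,1)$. The skill has one context, with weight one and logit difference $\theta_1\theta_2-1$. The training context has logit difference $z=(\theta_1^2-\theta_2^2)/2$ and loss $L=\log(1+e^{-z})$. Direct computation gives
$$F=\tfrac14\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad g=(-\tfrac12,\tfrac12),\qquad\nabla^2L\,g=(0,\tfrac12).$$
So $F$ has eigenvalues $\frac12$ and $0$, $Pg=0$, and $\|F^{1/2}P\nabla^2L\,g\|=\frac14$.

The flow is $\dot\theta=(1+e^z)^{-1}(\theta_1,-\theta_2)$. Its solution is $\theta=(e^s,e^{-s})$, where $s(0)=0$ and $\dot s=(1+e^{\sinh2s})^{-1}$. Thus $\theta_1\theta_2=1$ at all times, while $s\to\infty$ and $L\to0$. ∎

*Proof of Lemma 5.4.* By the constant rank theorem, the level set of $f$ through $\theta$ is locally a smooth manifold with tangent space $\ker J$. Write it as $\{\theta+v+\psi(v)\}$, with $v\in\ker J$, $\psi(v)\perp\ker J$ and $\psi(v)=O(\|v\|^2)$.

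Suppose that $\chi_k$ is the degree-$k$ Taylor polynomial of $v+\psi(v)$, as holds for $k=1$. If $\psi_{k+1}$ is the next homogeneous term, then
$$f(\theta+\chi_k(v))=f(\theta)-J\psi_{k+1}(v)+O(\|v\|^{k+2}).$$
Hence $Q_k=-J\psi_{k+1}$ and $\psi_{k+1}=-J^+Q_k$. This proves the expansion and continues the induction.

By (5), the map $(\theta,v)\mapsto f(\theta+\chi_k(\Pi v))$ is jointly analytic for regular $\theta$ and $v\in\mathbb R^n$. The remainder is therefore locally uniform. ∎

### A.3 Proofs from Section 6

*Proof of Theorem 6.1.* The trajectory stays in the ball until time $r_0/V_0$. Put $\delta(s)=f(\theta(s))-f(\theta^*)$. Then $\delta'(0)=-Jv$ and $\delta''(0)=Q$. Along the trajectory,
$$\theta''=DX\,X,\qquad\theta'''=-D^2X[X,X]-(DX)^2X,$$
$$\delta'''=D^3f[\theta',\theta',\theta']+3D^2f[\theta',\theta'']+Df\,\theta'''.$$
So $\|\delta'''\|_*\le K$, and
$$\big\|\delta(s)+sJv-\tfrac12s^2Q\big\|_*\le\tfrac16Ks^3,\qquad\operatorname{osc}\delta(s)\le\Lambda V_0s.\tag{6}$$
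Part 2 follows from Lemma 3.1.

For part 1, let $\rho=\sqrt2-1$. The linear terms cancel in $\rho\delta(t)-\delta(\rho t)$, so (6) gives
$$(1+\rho)\max_{s\le t}\|\delta(s)\|_*\ge\tfrac12\rho(1-\rho)\Gamma t^2-\tfrac16(1+\rho)Kt^3.$$
Since $\rho(1-\rho)/(1+\rho)=\rho^2=3-2\sqrt2$, Lemma 3.1 gives the bound.

For optimality, fix $t\le1$ and take $n=1$, $\theta^*=0$ and $X=-1$. Use one context of weight one, with two tokens and logit difference $z=\theta^2-2\rho t\theta$. Then $\Gamma=1$, and we may take $r_0=V_0=1$, $K=0$ and $\Lambda=3$. On $[0,t]$ we have $|z|\le\rho^2t^2$, so
$$\Delta u=\log\cosh(z/2)\le\rho^4t^4/8.$$
Letting $t\to0$ rules out any larger constant. ∎

*Proof of Proposition 6.2.*

**Power sums.** Write $\Sigma_j(a)=\sum_ia_i^j$, with $\Sigma_0=q$. Expand $\sum_{i=1}^q\cos^j(\vartheta+2\pi i/q)$ in complex exponentials. Only frequencies divisible by $q$ survive. For $j<q$ the sum is therefore independent of $\vartheta$. For $j=q$ it is a constant plus $2^{1-q}q\cos q\vartheta$. Since $q=k+2\ge3$, both $a$ and $a'$ have $\Sigma_1=0$ and $\Sigma_2=1$, and
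$$\Sigma_j(a)=\Sigma_j(a')\quad(j\le k+1),\qquad\kappa:=\Sigma_{k+2}(a)-\Sigma_{k+2}(a')>0.$$

**First derivatives.** Since $\Sigma_1=0$, both twins have logits $\Psi_x(\phi,0)$, and hence the same $r$. For $\eta=(\dot\phi,\dot o,\dot w)$, define
$$\iota_a\eta=\big(\dot\phi,(\dot o/\sqrt q,\ a_i\dot w)_{i\le q}\big).$$
This is a linear isometry because $\Sigma_2=1$. Differentiating the logits, and using $\Sigma_1=0$ again, gives $Dz_x(\theta_a)=T_x\iota_a^\top$, where
$$T_x\eta=\partial_\phi\Psi_x(\phi,0)\dot\phi+\sqrt q\,\sigma(s_x)B_x\dot o+\sigma'(s_x)\langle\dot w,\hat h_x\rangle B_xo.\tag{7}$$
The map $T_x$ is common to the twins. So are the kernel $T_xT_{x'}^\top$ and the Fisher spectrum.

Let $J_0=(T_x)_{x\in A}$ and $g_0=\sum_xT_x^\top r_x$. At $\theta_a$,
$$J=J_0\iota_a^\top,\qquad J^+=\iota_aJ_0^+,\qquad g=\iota_ag_0,\qquad\alpha=(J_0^+)^\top g_0.\tag{8}$$
Thus $\alpha$ is common as well. Moreover $\Pi g=\iota_av_0$, where $v_0=\sum_xT_x^\top(r_x-\alpha_x)$. The $\dot w$-component of $v_0$ is $\xi$.

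**Higher derivatives.** Let a superscript $a$ denote composition with $\eta\mapsto\theta_a+\iota_a\eta$. With $\hat h=\hat h_x(\phi+\dot\phi)$, the $q$ neurons output
$$\sum_i\Big(a_io+\frac{\dot o}{\sqrt q}\Big)\sigma(\langle w+a_i\dot w,\hat h\rangle)=\sum_{j=0}^{k+1}\Big(\Sigma_{j+1}o+\frac{\Sigma_j\dot o}{\sqrt q}\Big)\frac{\sigma^{(j)}(\langle w,\hat h\rangle)}{j!}\langle\dot w,\hat h\rangle^j+O(\|\eta\|^{k+2}).$$
Among these coefficients, only $\Sigma_{k+2}$ differs between the twins. Applying $\Psi_x$ gives
$$z_x^a(\eta)-z_x^{a'}(\eta)=\frac\kappa{(k+1)!}\sigma^{(k+1)}(s_x)\langle\dot w,\hat h_x\rangle^{k+1}B_xo+O(\|\eta\|^{k+2}).\tag{9}$$

By (8) and induction, the curves $s\mapsto\chi_j(s\Pi g)$ in (2) are the images under $\iota_a$ of the corresponding curves for $f^a$, based at $0$ in direction $v_0$. By (9), $f^a$ and $f^{a'}$ have the same derivatives through order $k$. Their curves $\chi_k(sv_0)=sv_0+O(s^2)$ therefore coincide. Substituting this curve into (9) and extracting $[s^{k+1}]$ proves (3).

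Now let $k=1$. By (8), at $\theta_a$ we have
$$Q=J_0\nabla^2\tilde L^a(0)v_0+D^2f^a(0)[v_0,v_0].$$
For both twins, $\tilde L$ is the same function of the logits, with gradient $(r_x-\alpha_x)_x$ at the base logits. So (9) gives
$$\tilde L^a(\eta)-\tilde L^{a'}(\eta)=\frac\kappa2\sum_x\beta_x\sigma''(s_x)\langle\dot w,\hat h_x\rangle^2+O(\|\eta\|^3).$$
Applying the Hessian of this difference to $v_0$, and then applying $T_{x_0}$, gives the first term of (4). The second term comes directly from (9). The computation for $L$ is identical with $\alpha=0$. ∎

To use the twin identity, we need a suitable choice of the remaining parameters.

**Lemma A.1.** *Fix $A$, a dataset and $3\le q\le m$. There is a $\phi$ such that:*

1. *the vectors $h_x$ are distinct for distinct contexts;*
2. *$G_{xx'}\ne0$ and $G_{xx}+G_{xx'}\ne0$ for all $x,x'$;*
3. *$B_x\ne0$ for all $x$, and $B_x^\top r_x\ne0$ for all $x\in\mathcal C$, where $r_x$ is computed from the logits $\Psi_x(\phi,0)$;*
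4. *if $|A|\le N-q$, the map $f_0(\phi)=(\Psi_x(\phi,0))_{x\in A}$ has derivative of rank $d$ at $\phi$.*

*Proof.* There are finitely many contexts. Also $\operatorname{rank}Df_0\le d$, since $f_0$ is a restriction of $f$. Each requirement therefore asks that finitely many analytic functions of $\phi$ be nonzero. It suffices to find a separate witness for each function.

Fix $0\ne\zeta\in\mathbb R^p$ with entries summing to zero. With unit gain and zero offset,
$$\mathrm{LN}(c\zeta)=\psi(c)\zeta,\qquad\psi(c)=c\,\big(c^2\|\zeta\|^2/p+\epsilon_0\big)^{-1/2}.$$
The function $\psi$ is bounded and strictly increasing.

**(1)** Let $\mathcal S$ be the affine family of parameters $\phi$ in which all norms have unit gain and zero offset, and all MLPs and all attention layers after the first have zero output weights and output biases. On $\mathcal S$, every MLP receives the same input $h_x$ at the last position. We separate each pair $x\ne x'$ within $\mathcal S$.

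If their lengths differ, set the embedding of position $|x|$ to $\zeta$. Set all other embeddings and the attention output to zero. Then $h_x\ne0=h_{x'}$.

If their lengths agree, choose $j$ with $x_j\ne x_j'$. Embed the token $x_j$ as $\zeta$ and the position $j$ as $c\zeta$, and set all other embeddings to zero. Use one head with uniform attention and value–output map $\tau\zeta\zeta^\top/\|\zeta\|^2$. The attention outputs at the last position differ by
$$\frac\tau{|x|}\big(\psi(1+c)-\psi(c)+l\,\psi(1)\big)\zeta,$$
where $l$ is an integer independent of $c$. The difference $\psi(1+c)-\psi(c)$ is positive and tends to zero as $c\to\infty$, so it is not constant. Hence some $c$ makes the bracket nonzero. For large $\tau$ the two residual streams are distinct multiples of $\zeta$, and $h_x\ne h_{x'}$.

By analyticity, some point of $\mathcal S$ separates all pairs at once.

**(2)** Set the gain and offset of the norm before the last MLP to zero. Then every $G_{xx'}$ equals one.

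**(3)** Give the final norm unit gain. Let the first row of $U$ be $\zeta^\top$ and the other rows zero. For a centered vector $r$,
$$B_x^\top r=r(1)\,D\mathrm{LN}(Y)^\top\zeta,$$
where $Y$ is the final stream. Let $\bar Y$ be its centered version and $\varsigma^2=\|\bar Y\|^2/p+\epsilon_0$. By Cauchy–Schwarz,
$$\langle\zeta,D\mathrm{LN}(Y)\zeta\rangle=\frac1\varsigma\Big(\|\zeta\|^2-\frac{\langle\bar Y,\zeta\rangle^2}{p\varsigma^2}\Big)>0.\tag{10}$$
Hence $B_x\ne0$. Moving the final offset along $\zeta$ changes the probability of the first token strictly monotonically and leaves $Y$ fixed. For any given $x\in\mathcal C$ we can therefore arrange $r_x(1)\ne0$.

**(4)** Write $f=\Phi(\theta_{\rm out},(Y_x)_{x\in A})$. Here $\theta_{\rm out}$ consists of $U$ and the final norm parameters, and $Y_x$ is the final stream at the last position. Let $d'$ be the largest rank of $D\Phi$. Then $d\le d'$, and by analyticity $D\Phi$ has rank $d'$ on a dense set.

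Take a point of $\mathcal S$ with distinct $h_x$. We claim that the vectors $(\sigma(\langle w,\hat h_x\rangle))_{x\in A}$ span $\mathbb R^A$ as $w$ varies. Suppose that $(c_x)$ annihilates them. Choose $\bar w$ so that the numbers $\ell_x=\langle\bar w,h_x\rangle$ are distinct. Differentiating $\sum_xc_x\sigma(b+s\ell_x)=0$ at $s=0$ gives
$$\sigma^{(j)}(b)\sum_xc_x\ell_x^j=0\qquad\text{for all }b\text{ and }j\ge0.$$
Since $\sigma$ is not a polynomial, all these moments vanish. The Vandermonde determinant gives $c=0$, proving the claim.

At least $|A|$ neurons belong to $\phi$. Choose the incoming weights of $|A|$ of them so that the matrix $(\sigma(\langle w_i,\hat h_x\rangle))_{x,i}$ is invertible. This keeps the point in $\mathcal S$ and does not change $h_x$. All sublayers following these neurons have zero output weights, so
$$\partial Y_x/\partial o_i=\sigma(\langle w_i,\hat h_x\rangle)I_p.$$
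These outgoing weights thus move $(Y_x)_{x\in A}$ in every direction while fixing the coordinates $\theta_{\rm out}$. Hence $\phi\mapsto(\theta_{\rm out},(Y_x))$ is a submersion on a neighborhood, whether or not $U$ is tied. The image of that neighborhood is open, so it contains a point where $D\Phi$ has rank $d'$. At a preimage, $\operatorname{rank}Df_0=d'\ge d$, which proves (4). ∎

The last argument also shows that $d=d'$. By (10), the derivative of a unit-gain norm has rank $p-1$. If $|\mathcal Y|>p$, the centered version of $U$ can be injective, and so $d\ge(p-1)|A|$, as stated in Section 6.3.

*Proof of Theorem 6.3.* Fix $A$, a dataset and $k$, taking $k=1$ for (a) and (b). We show that the following vectors are nonzero at almost every base point:

- in (a), $Jg$ and the vector $Q$ for $L$;
- in (b), the vector $Q$ for $\tilde L$;
- in (c), $Q_k(\Pi g)$.

**Step 1: One witness suffices.** The vectors in (a) are analytic on $\mathbb R^n$, so one nonzero value of each suffices.

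The vectors in (b) and (c) are polynomials in $J^+$ and in derivatives of $f$ and $L$. By (5), after multiplication by a power of $E_d$, each agrees on the regular set with an analytic function defined on all of $\mathbb R^n$. The nonregular set $\{E_d=0\}$ is null. So one nonzero value at a *regular* point suffices.

**Step 2: Decoupling $\alpha$ from the twin neurons.** Take $\phi$ from Lemma A.1. Consider twins with $w=(\rho_\nu\bar w,b_\nu)$, where $o$ and $\bar w$ will be chosen below. Then $s_x=b_\nu+\rho_\nu\ell_x$ with $\ell_x=\langle\bar w,h_x\rangle$. By (7) and Lemma 3.3,
$$T_x\to\big(\partial_\phi\Psi_x(\phi,0),\ \sqrt q\,\sigma_\infty B_x,\ 0\big)\qquad(\nu\to\infty).$$
This limit does not depend on $o$ or $\bar w$.

In (b) and (c), $J_0$ contains the block $Df_0$ of rank $d$, so both twins are regular. The limit of $J_0$ contains the same block and is a limit of matrices of rank $d$, so it too has rank $d$. By (5) and (8), $\alpha$ converges to a vector $\alpha^\infty$ independent of $o$ and $\bar w$. In (a), set $\alpha=\alpha^\infty=0$.

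**Step 3: A dominant context.** Fix $x_0\in A$. Choose $x_1\in\mathcal C$, with $x_1\notin A$ in (b) and (c). In every case $\alpha^\infty_{x_1}=0$. By Lemma A.1(3), we can choose $o$ outside two proper subspaces so that
$$B_{x_0}o\ne0,\qquad\langle r_{x_1},B_{x_1}o\rangle\ne0.$$
The limits $\beta_x^\infty=\langle r_x-\alpha_x^\infty,B_xo\rangle$ are then not all zero, and they do not depend on $\bar w$. Lemma 3.3 gives
$$\frac{\langle\xi,\hat h_{x_0}\rangle}{\sigma'(b_\nu)}\to\sum_x\beta_x^\infty e^{\ell_x}G_{xx_0}.\tag{11}$$
Likewise, the bracket in (4), divided by $\sigma''(b_\nu)\sigma'(b_\nu)^2$, tends to
$$e^{\ell_{x_0}}\sum_{x,x'}\beta_x^\infty\beta_{x'}^\infty\,e^{\ell_x+\ell_{x'}}\,G_{xx_0}(G_{xx'}+G_{x'x_0}).\tag{12}$$

By Lemma A.1(1), we can choose $\bar w$ so that the $\ell_x$ are distinct. Let $\bar x$ maximize $\ell_x$ among contexts with $\beta_x^\infty\ne0$. When $\bar w$ is multiplied by a large positive number, the term $x=\bar x$ dominates (11), and the term $x=x'=\bar x$ dominates (12). Their coefficients are
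$$\beta_{\bar x}^\infty G_{\bar xx_0}\qquad\text{and}\qquad(\beta_{\bar x}^\infty)^2G_{\bar xx_0}(G_{\bar x\bar x}+G_{\bar xx_0}),$$
which are nonzero by Lemma A.1(2).

Fix $\bar w$ so that both limits are nonzero, and then take $\nu$ large. By Lemma 3.3, $\sigma'(s_{x_0})$ and $\sigma^{(k+1)}(s_{x_0})$ are nonzero too. So (3) and (4) are nonzero, and one of the two twins is the required witness for $Q_k(\Pi g)$ or for $Q$.

For $Jg$ in (a), formula (7) shows that $(Jg)_{x_0}=T_{x_0}g_0$ is a term independent of $o$ plus
$$\sigma'(s_{x_0})\langle\xi,\hat h_{x_0}\rangle B_{x_0}o\ne0.$$
Its values at $o$ and at $0$ therefore differ, and one of them is nonzero.

**Step 4: One null set.** None of these vectors depends on the weights $\mu_x$. There are countably many choices of $A$, dataset and $k$. Let $Z$ be the union of their exceptional sets, including the nonregular points. Then $Z$ is null. Since $\|\cdot\|_*$ is a norm for every choice of positive weights, all the stated couplings are positive outside $Z$.

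**Step 5: The rates.** Part (a) follows from (6), Lemma 3.1 and Theorem 6.1(1). Part (b) follows from Theorem 6.1(2) with $v=\Pi g$. The function $\Delta u$ has gradient zero and Hessian $F$ at $\theta^*$. Since $F\Pi g=0$, adding a multiple of it changes neither $v$ nor $Q$.

For (c), take a small closed ball of regular points about $\theta^*$. For base points in this ball, the stage objective has gradient $\Pi g$ at $v=0$, and its gradient is uniformly bounded and Lipschitz near $0$. A short stage of length $\tau$, whether by flow or by descent, therefore ends at
$$v=-\tau\Pi g+O(\tau^2).$$
It also moves the parameters by $-\tau\Pi g+O(\tau^2)$.

Take $\tau=t/R$. By induction, all base points stay within $O(t)$ of $\theta^*$, provided $t$ is below a threshold independent of $R$. The vectors $\Pi g$ and $Q_k(\Pi g)$ are Lipschitz functions of the base point on the ball. Let $Q_k^*$ be the value of the latter at $\theta^*$. By Lemma 5.4 and homogeneity, each stage changes $f$ by $(-\tau)^{k+1}(Q_k^*+O(t))$. Summing over the stages gives
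$$f(\theta_{\rm final})-f(\theta^*)=\frac{(-t)^{k+1}}{R^k}\big(Q_k^*+O(t)\big).$$
Lemma 3.1 now gives the formula for $\Delta u$.

The total displacement is $-t\Pi g+O(t^2)$, which gives the decrease in $L$. Finally, $Q_k^*\ne0$ forces $\Pi g\ne0$. ∎

*Proof of Corollary 6.4.* We follow the argument of [11, 12]. For a batch with loss $L_{\mathcal B}$, the polynomial $\tau\mapsto\det(I-\tau\nabla^2L_{\mathcal B}(0))$ has finitely many roots. There are countably many batches, so these roots form a countable set.

For any other step size, the Jacobian determinant of the update map is a nonzero analytic function. The update is then a local diffeomorphism off a null set. Covering the remaining open set by countably many charts shows that preimages of null sets are null. This property is preserved under composition. Taking the union of the preimages of $Z$ over the countably many finite batch sequences completes the proof. ∎
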